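# Controllability of Networked Sampled-data Systems at All Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can be controllable at a sampling period that is pathological for its nodes. This paper asks whether one inner coupling can make it controllable at every period. The nodes are identical, controllable in continuous time, and have a pathological period. The topology is given, and the inner coupling is an arbitrary real matrix. It is necessary that the topology be nonsingular and controllable, and that the node have no nonzero imaginary eigenvalue. Under these conditions, a suitable coupling exists if the node has two independent inputs, or the topology matrix has no real eigenvalue, or the node has no unstable oscillation. Otherwise none exists, provided that the node frequencies avoid finitely many integer resonances. This proviso is automatic for nodes of order at most three and cannot be dropped in general. The obstruction comes from the fundamental group of the rotation group. In particular, nonresonant single-input nodes with an unstable oscillation and no undamped one can form a network without pathological periods exactly when their number is even.

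## I. Introduction

Periodic sampling can destroy the controllability of a linear system. The periods at which this happens lie in finitely many arithmetic progressions determined by the eigenvalues [1], [2]. The loss can be prevented by a nonequidistant sampling pattern [3], and it has also been studied for generalized holds [4].

In a network of higher-dimensional nodes, controllability depends on the inner couplings as well as the topology and node dynamics [5], [6]. Yang, Wang and Wang [7] studied networks in which both the controls and the transmitted signals are sampled and held. They discovered that such a network can be controllable at a period that is pathological for an isolated node, unless its topology matrix is singular. The same effect occurs in multilayer networks [8], and heterogeneous networks are treated in [9], [10].

These criteria test a given period. They leave open whether a coupling removes pathological sampling or only moves it. For example, the three-node cycle in [7, Example 6] repairs the period $\pi$, but it is uncontrollable at a period near $3.473$ and at infinitely many others (Example 1 below). The following question appears not to have been considered.

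*For which nodes and topologies does one inner coupling give controllability at every sampling period?*

The contributions are as follows.

1. An existence criterion is obtained for controllable nodes that have a pathological period (Theorem 1). It is necessary and sufficient for all such nodes of order at most three, and outside a proper algebraic set of node matrices in every order. No diagonalizability is assumed.
2. For nonresonant single-input nodes with an unstable oscillation, a real eigenvalue of the topology matrix forces a loss of stabilizability at infinitely many periods. Their gaps are eventually bounded independently of the network and the coupling (Theorem 2).
3. Under the necessary conditions, couplings that work at all periods are obtained for multi-input nodes, for topologies without real eigenvalues, and for nodes without unstable oscillations (Theorems 3–5).
4. Under the same necessary conditions, updating the controls twice per transmission period removes the obstruction. Faster transmission does not (Corollaries 2 and 3).

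The resonant case is not classified. Example 3 shows that it behaves differently.

Section II sets up the model, and Section III gives the criterion, the obstruction and the genericity results. Sections IV and V treat special topologies and special dynamics. Section VI concerns multi-rate sampling, and Section VII concludes.

## II. Preliminaries and Model Formulation

### A. Notations and Definitions

The spectrum of $A$ is $\sigma(A)$, and $\mathbb R[A]$ is the space of real polynomials in $A$. Vector norms are Euclidean and matrix norms are induced. "Almost every" refers to Lebesgue measure.

Let $a_1,\dots,a_q$ be the eigenvalues of $A\in\mathbb R^{n\times n}$ with positive imaginary part, listed with multiplicity. Put $\omega_j=\operatorname{Im}a_j$. Let $\epsilon_j=1$ if $\operatorname{Re}a_j>0$, and $\epsilon_j=0$ otherwise.

**Definition 1.** The matrix $A$ has an *unstable oscillation* if $\epsilon\ne0$. In that case, an *odd resonance* is a vector $m\in\mathbb Z^q$ with
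$$m\equiv\epsilon\pmod 2,\qquad m\cdot\omega=0 .$$
Its *order* is $|m|_\infty=\max_j|m_j|$.

There is no odd resonance if $q=1$, and hence none if $n\le3$.

### B. Model of Networked Sampled-data Systems

The model is that of [7]. There are $N$ identical nodes, and on $(kh,(k+1)h]$,
$$\dot x_i(t)=Ax_i(t)+\sum_{j=1}^N w_{ij}Kx_j(kh)+\delta_iBu_i(kh).$$
Here $W=[w_{ij}]$ is the real topology matrix, and $\Delta=\operatorname{diag}\{\delta_i\}$, with $\delta_i\in\{0,1\}$, marks the controlled nodes. The inner coupling $K\in\mathbb R^{n\times n}$ is the product $HC$ of [7], and it is the design variable. With $S(h)=\int_0^he^{A\tau}d\tau$, the sampled network is the pair
$$\Phi_s=I_N\otimes e^{Ah}+W\otimes S(h)K,\qquad \Psi_s=\Delta\otimes S(h)B. \tag{1}$$
The sampled isolated node is $(e^{Ah},S(h)B)$. If $(A,B)$ is controllable, this pair is controllable for all but countably many $h$ [1].

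A number $z$ is an *uncontrollable mode* if $[zI-\Phi_s,\Psi_s]$ lacks full row rank. The system is controllable if and only if it has no nonzero uncontrollable mode [7, Lemma 4].

**Definition 2.** A period is *pathological* for the node, or for the network, if the corresponding sampled pair is uncontrollable. A coupling $K$ is *eliminating* if (1) is controllable for every $h>0$.

All eliminating couplings obtained below also exclude the mode $z=0$, so they give reachability. Two conditions will recur.

- **(A1)** $A$ has no nonzero eigenvalue on the imaginary axis.
- **(A2)** $W$ is nonsingular and $(W,\Delta)$ is controllable.

Under (A1), $S(h)$ is invertible for all $h>0$. Since $S(h)/h\to I$ as $h\to0$, its determinant is positive. The PBH test then takes the following form; compare [5], [8].

**Lemma 1.** Assume (A1), and put $T=(z-1)S(h)^{-1}-A$. Then $z$ is an uncontrollable mode of (1) if and only if some nonzero $X\in\mathbb C^{N\times n}$ satisfies
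$$XT=W^\top XK,\qquad \Delta XB=0. \tag{2}$$
Also, $z\in\sigma(\Phi_s)$ if and only if $T-\lambda K$ is singular for some $\lambda\in\sigma(W)$.

*Proof.* Since $e^{Ah}=I+S(h)A$, one has $S(h)T=zI-e^{Ah}$. Arrange the $N$ blocks of a left null vector of $[zI-\Phi_s,\Psi_s]$ as the rows of $Y$. The equations become $Y(zI-e^{Ah})=W^\top YS(h)K$ and $\Delta YS(h)B=0$. Set $X=YS(h)$. The last statement follows by triangularizing $W$. ∎

## III. Main Results

**Lemma 2.** If the node has a pathological period and an eliminating coupling exists, then (A1) and (A2) hold.

*Proof.* Suppose $\xi A=\mathrm i\omega\xi$ with $\xi\ne0$ and $\omega>0$. At $h=2\pi/\omega$ one has $\xi S(h)=0$, so $v\otimes\xi$ gives the uncontrollable mode $1$ for any $v\ne0$.

The rest is essentially [7, Corollaries 2 and 3]. Suppose $vW=0$ with $v\ne0$. At a pathological period of the node, take a left eigenvector $\xi$ of $e^{Ah}$ with $\xi S(h)B=0$. Then $v\otimes\xi$ gives a nonzero uncontrollable mode.

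Finally, suppose $vW=\lambda v$ and $v\Delta=0$ with $v\neq0$. Every eigenvalue of $e^{Ah}+\lambda S(h)K$ is then an uncontrollable mode, and these eigenvalues are nonzero for small $h$. ∎

**Theorem 1.** For each $n$ there is an integer $c(n)$ with the following property. Let $(A,B)$ be a controllable node of order $n$ that has a pathological period. Conditions (A1) and (A2) are necessary for an eliminating coupling. When they hold, such a coupling exists if at least one of the following holds:

1. $\operatorname{rank}B\ge2$;
2. $W$ has no real eigenvalue;
3. $A$ has no unstable oscillation.

If all three fail and $A$ has no odd resonance of order at most $c(n)$, then no eliminating coupling exists.

*Proof.* Necessity of (A1) and (A2) is Lemma 2. The three sufficient conditions follow from Theorems 3, 4 and 5 below. The last assertion follows from Theorem 2. ∎

**Remark 1.** An odd resonance of order at most $c(n)$ is one of finitely many nontrivial linear relations among the eigenvalues. The matrices left undecided therefore lie in a proper algebraic subset of $\mathbb R^{n\times n}$, and there are none for $n\le3$. A matrix with no such resonance is called *nonresonant* below.

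### A. The Obstruction

Two lemmas are needed. The first is a loop argument in the spirit of Lax's theorem on eigenvalue crossings [11].

Let $n\ge2$, $\operatorname{rank}B=1$ and $M\in\mathbb R^{n\times n}$. Let the rows of $\Pi\in\mathbb R^{(n-1)\times n}$ span the left null space of $B$. Define the open subset of $\mathbb R[A]$
$$\Omega=\bigl\{S:\ \det S>0,\ \ \operatorname{rank}\Pi\bigl((1-t)MS-tI\bigr)=n-1\ \text{ for all }t\in[0,1]\bigr\}.$$
For $S=f(A)$, put $\phi(S)=\prod_{j=1}^qf(a_j)$. This is a complex-valued polynomial on $\mathbb R[A]$, and it is nonzero when $S$ is invertible.

**Lemma 3.** The function $\phi$ has a continuous square root $\psi$ on $\Omega$.

*Proof.* It suffices to show that $\phi$ has even winding number along every loop $S_u$ in $\Omega$.

For an $(n-1)\times n$ matrix $P$ of full rank, let $\widehat P$ be obtained by appending its row of cofactors. Then $\widehat P$ depends continuously on $P$, and $\det\widehat P>0$. Apply this to $\Pi((1-t)MS_u-tI)$. As $t$ goes from $0$ to $1$, the loop $\widehat{\Pi MS_u}$ is deformed to a constant in $GL_n(\mathbb R)$.

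The matrices $\widehat{\Pi MS_u}$ and $\widehat{\Pi M}\,S_u$ have the same first $n-1$ rows and positive determinants. Linear interpolation of the last row is thus a homotopy between them. Hence $S_u$ is contractible in $GL_n(\mathbb R)$.

Write $\mathbb R^n=\mathbb R^{n-2q}\oplus\mathbb C^q$, so that $A$ is real triangular on the first summand and complex triangular, with diagonal $a_1,\dots,a_q$, on the second. Every $S_u$ has the same triangular form. Shrink its off-diagonal entries to zero and normalize its diagonal entries to modulus one. The real diagonal entries become constant. What remains is a product of $q$ loops of plane rotations, whose total number of turns is the winding number of $\phi$.

One full plane rotation generates $\pi_1(SO(n))$, which is $\mathbb Z$ for $n=2$ and $\mathbb Z/2$ for $n\ge3$. The total is therefore even. ∎

For $\omega\in\mathbb R^q$, let $\mathcal T_d$ be the space of real trigonometric polynomials with frequencies $m\cdot\omega$, where $m\in\mathbb Z^q$ and $|m|_\infty\le d$. Put
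$$P_\rho=\{\tau\in\mathbb R:\ |e^{\mathrm i\omega_j\tau}-1|<\rho\ \text{ for all }j\}.$$
By almost periodicity, $P_\rho$ meets every sufficiently long interval. Part (2) of the next lemma uses the positive-kernel method familiar from proofs of Kronecker's theorem [12].

**Lemma 4.** Given positive integers $q,d,s$, there are $\rho>0$ and an integer $c$ such that the following hold for all $\omega\in\mathbb R^q$ and nonzero $\epsilon\in\{0,1\}^q$.

1. For any nonzero $g_1,\dots,g_s\in\mathcal T_d$ there is $t_0$ such that, for every $j$, $g_j(t_0)\ne0$ and
$$|g_j(t_0+\tau)-g_j(t_0)|\le\tfrac12|g_j(t_0)|\qquad(\tau\in P_{2\rho}).$$
2. If there is no odd resonance of order at most $c$, some positive $\tau_0\in P_\rho$ satisfies $\cos((\epsilon\cdot\omega)\tau_0/2)<0$.

*Proof.* (1) Let $\|g\|_1$ be the sum of the moduli of the Fourier coefficients of $g$, with equal frequencies collected. Normalize $\|g_j\|_1=1$, so that $|g_j|\le1$. The product $g=g_1\cdots g_s$ is nonzero.

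As a function of the coefficients of the factors, $\|g\|_1$ depends on $\omega$ only through which of the numbers $m\cdot\omega$, $|m|_\infty\le sd$, coincide. There are finitely many such patterns. By compactness, $\|g\|_1$ has a positive lower bound depending only on $q,d,s$. Moreover, $g$ has at most $(2sd+1)^q$ coefficients, each bounded by $\sup|g|$.

Hence there is $\gamma=\gamma(q,d,s)\in(0,1]$ such that $|g(t_0)|\ge\gamma$ for some $t_0$. Then $|g_j(t_0)|\ge\gamma$ for every $j$. A shift by $\tau\in P_{2\rho}$ changes $g_j$ by at most $2qd\rho$. Take $\rho=\gamma/(4qd)$.

(2) Choose $k$ with $3(1-\rho^2/4)^k<(2k+1)^{-q}$, and put $c=2k+1$. Define
$$w(t)=\prod_{j=1}^q\cos^{2k}(\omega_jt/2),\qquad v(t)=\cos((\epsilon\cdot\omega)t/2).$$
Every frequency of $wv$ is $m\cdot\omega/2$ for some $m\equiv\epsilon\pmod2$ with $|m|_\infty\le c$. Thus $wv$ has mean zero. All terms in the exponential expansion of $w$ have nonnegative coefficients, so the mean of $w$ is at least
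$$\left(4^{-k}\tbinom{2k}{k}\right)^q\ge(2k+1)^{-q}.$$

Suppose $v\ge0$ on $P_\rho$. On this set $|e^{\mathrm i(\epsilon\cdot\omega)t}-1|<q\rho<1$, so in fact $v\ge1/2$ there. Outside $P_\rho$, one has $w\le(1-\rho^2/4)^k$. Therefore, everywhere,
$$wv\ge\tfrac12w-\tfrac32(1-\rho^2/4)^k .$$
The right side has positive mean, a contradiction. Since $v$ is even and $P_\rho$ is symmetric, $\tau_0$ can be taken positive. ∎

The next proof combines these lemmas by following a trajectory through a semialgebraic partition. A similar device is used for invariants of linear flows in [13].

**Theorem 2.** For each $n$ there is an integer $c(n)$ with the following property. Let $A$ satisfy (A1), have an unstable oscillation, and have no odd resonance of order at most $c(n)$. Then there is $\ell_A>0$, depending only on $A$, such that the following holds.

If $\operatorname{rank}B=1$ and $W$ has a real eigenvalue, then for any $K$ and $\Delta$, every interval $[x,x+\ell_A]$ with $x$ sufficiently large contains a period at which (1) has a real uncontrollable mode $z\ge1$. At such a period the network is not stabilizable.

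If $q=1$, the number of these periods in $(0,x]$ is at least $\omega_1x/(2\pi)-O(1)$.

*Proof.* Take real $\lambda$ and $v\ne0$ with $W^\top v=\lambda v$, and form $\Omega$ with $M=A+\lambda K$. If $S(h)\notin\Omega$, the rank condition fails at some $t<1$. Then a nonzero row $\xi$ satisfies $\xi B=0$ and $\xi MS(h)=\mu\xi$, where $\mu=t/(1-t)\ge0$. The matrix $X=v\xi$ solves (2) with $z=1+\mu$. It therefore suffices to find periods with $S(h)\notin\Omega$.

*Step 1: finitely many signs determine the quadrant of $\psi$.* The graph of $\psi$ is a union of connected components of
$$\{(S,y)\in\Omega\times\mathbb C:\ y^2=\phi(S)\}.$$
This set is defined by a first-order real formula in which the numbers of variables and polynomials, and the degrees, are bounded in terms of $n$. By quantifier elimination and cylindrical decomposition [14], its components are semialgebraic. Their number, and the size of their descriptions, are bounded in terms of $n$ alone. The same holds after restricting $y$ to a quadrant and projecting to $S$.

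Hence there are integers $s(n),d(n)$ and real polynomials $f_1,\dots,f_{s(n)}$ on $\mathbb R[A]$, of degree at most $d(n)$, whose signs determine whether $S\in\Omega$ and, if so, a closed quadrant containing $\psi(S)$. If $S',S''\in\Omega$ give the same signs, then
$$\operatorname{Re}\bigl(\psi(S'')\overline{\psi(S')}\bigr)\ge0. \tag{3}$$
Apply Lemma 4 with $d(n)$ and $s(n)$, and let $c(n)$ be the largest resulting $c$ over $1\le q\le n/2$. Fix $\rho$ and $\tau_0$ as in that lemma. Choose $\ell_0$ so that $P_\rho$ meets every interval of length $\ell_0$, and put $\ell_A=\ell_0+\tau_0$. These choices depend only on $A$.

*Step 2: the signs recur.* The coordinates of $S(h)$ are linear combinations of functions $h^ke^{ah}$ with $a\in\sigma(A)\cup\{0\}$. Group the terms of $f_j(S(h))$ by their growth. Either this function vanishes identically, or
$$f_j(S(h))=h^{k_j}e^{\alpha_jh}\bigl(g_j(h)+o(1)\bigr)\qquad(h\to\infty),$$
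with $\alpha_j$ real and $0\ne g_j\in\mathcal T_{d(n)}$. In the first case set $g_j=1$. Take $t_0$ from Lemma 4(1). The signs of the $f_j(S(h))$ are then the same at all sufficiently large $h\in t_0+P_{2\rho}$.

Every interval $[x,x+\ell_A]$ contains points $h'\in t_0+P_\rho$ and $h''=h'+\tau_0\in t_0+P_{2\rho}$. For large $x$, the matrices $S(h')$ and $S(h'')$ thus give the same signs.

*Step 3: the square root does not recur.* Suppose $S(h)\in\Omega$ throughout $[h',h'']$. By (A1), for a constant $c_0\ne0$,
$$\phi(S(h))=\prod_{j=1}^q\frac{e^{a_jh}-1}{a_j}=c_0\exp\Bigl(h\sum_j\epsilon_ja_j\Bigr)(1+o(1)).$$
A continuous argument of $\psi(S(h))$ therefore increases by $(\epsilon\cdot\omega)\tau_0/2+o(1)$ between $h'$ and $h''$. For large $x$ this angle has negative cosine, contradicting (3).

If $q=1$, the $g_j$ have period $2\pi/\omega_1$. Apply Steps 2 and 3 to consecutive points $h_k=t_0+2\pi k/\omega_1$. For large $k$, the curve $S(h)$ leaves $\Omega$ somewhere in $[h_k,h_{k+1}]$. The two endpoints give the same signs, so it does so in $[h_k,h_{k+1})$. This proves the count. ∎

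**Remark 2.** For $q=1$, a controllable isolated node of this kind has an uncontrollable mode $z\ge1$ exactly at the multiples of $2\pi/\omega_1$. When $W$ has a real eigenvalue, no coupling lowers the density of such periods, even if every node is controlled.

**Example 1.** The network in [7, Example 6] is a directed three-cycle with unit weights, $K=I_2$, and
$$A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad S(h)=\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix},$$
where $2\alpha=e^h(\cos h+\sin h)-1$ and $2\beta=e^h(\sin h-\cos h)+1$. It is controllable at $h=\pi$.

Take $\lambda=1$ and $\xi=[0,1]$. Then $\xi(A+I)S(h)=[-\alpha-2\beta,\ 2\alpha-\beta]$. Hence $z=1-5\beta$ is an uncontrollable mode whenever
$$e^h(3\sin h-\cos h)+1=0 .$$
This equation has a root $h\approx3.473$, where $z\approx-51.5$, and infinitely many others. By Theorem 2, no choice of weights or coupling on three nodes removes all pathological periods.

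### B. Generic Inner Couplings

A one-parameter family generically misses a set of codimension two. The next lemmas identify the failures of controllability that have this codimension. The first is the case $\mathfrak{gl}_n$ of a theorem of Moreau.

**Lemma 5** ([15, Theorem 1.2]). Let $F\in\mathbb C^{n\times n}$ be cyclic. Every nonempty fiber of the map $G\mapsto\det(zI-F-\lambda G)$, from $\mathbb C^{n\times n}$ to $\mathbb C[z,\lambda]$, has dimension $n(n-1)/2$.

**Lemma 6.** Assume (A1) and (A2). Fix $h>0$, and let $p=\operatorname{rank}B\ge1$.

1. The invertible real $K$ for which (1) has an uncontrollable mode form a semialgebraic set of dimension at most $n^2-p$.
2. If $p=1$ and $(e^{Ah},B)$ is controllable, those for which it has a nonreal uncontrollable mode form a semialgebraic set of dimension at most $n^2-2$.

*Proof.* Both sets are semialgebraic by quantifier elimination. Let $X$ solve (2), with rank $r\ge1$. Since $W^\top X=XTK^{-1}$, its column space is $W^\top$-invariant. Write $X=U\Xi$, where $U\in\mathbb C^{N\times r}$ and $\Xi\in\mathbb C^{r\times n}$ have rank $r$, and $W^\top U=UJ$ with $J$ in Jordan form. Only finitely many $J$ can occur. By (A2), $J$ is invertible and $\Delta U\ne0$. Thus
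$$\Xi K=J^{-1}\Xi T,\qquad \operatorname{rank}\Xi B<r. \tag{4}$$

(1) Fix $J$ and count the complex triples $(z,\Xi,K)$ satisfying (4). The rank condition has codimension $\max\{0,p-r+1\}$ among the matrices $\Xi$. Given $z$ and $\Xi$, the equation imposes $rn$ independent affine conditions on $K$. The triples therefore have dimension at most $n^2+1-\max\{0,p-r+1\}$.

The invertible matrices commuting with $J$ form a group of dimension at least $r$. It acts freely on $\Xi$ by left multiplication and preserves (4). Hence the projection to $K$ has dimension at most
$$n^2+1-r-\max\{0,p-r+1\}\le n^2-p .$$
The real dimension of its set of real points obeys the same bound.

(2) Put $F=e^{Ah}$, which is cyclic, and let $z\notin\mathbb R$. If $n=1$, (4) is impossible, so let $n\ge2$.

Suppose $r=1$. Then $\xi K=\lambda^{-1}\xi T$ and $\xi B=0$ for some $\lambda\in\sigma(W)$. If $\xi$ could be taken real, the row $\xi KS(h)=\lambda^{-1}\xi(zI-F)$ would be real, giving
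$$\operatorname{Im}(z/\lambda)\,\xi=\operatorname{Im}(1/\lambda)\,\xi F .$$
For real $\lambda$ this contradicts $z\notin\mathbb R$. For nonreal $\lambda$ it contradicts the controllability of $(F,B)$. So $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent, and $K$ satisfies $2n$ independent real conditions. The complex line through $\xi$ has $2(n-2)$ real parameters, and $z$ has two. The total dimension is at most $n^2-2$.

Suppose $r\ge2$. The characteristic polynomial of $J$ divides that of $TK^{-1}$. Hence, for some $\lambda_1,\lambda_2\in\sigma(W)$, possibly equal, $(\lambda-\lambda_1)(\lambda-\lambda_2)$ divides
$$\det(zI-F-\lambda S(h)K)=\det(zI-F)+\lambda\,\chi(z,\lambda)$$
at this value of $z$. Here $\chi$ belongs to the space of real polynomials in two variables of total degree at most $n-1$. That space has dimension $n(n+1)/2$. By Lemma 5, it suffices to show that the possible $\chi$ have codimension at least two.

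Since $\lambda_1\lambda_2\ne0$, divisibility prescribes the remainder of $\chi(z,\cdot)$ modulo $(\lambda-\lambda_1)(\lambda-\lambda_2)$. If $n\ge3$, real combinations of $1,z,\lambda,z\lambda$ give every complex remainder. These are therefore four independent real conditions for each fixed $z$. Letting $z$ vary leaves codimension at least two.

If $n=2$, write $\chi=\alpha z+\beta+\gamma\lambda$. Divisibility means
$$\det(zI-F)=\gamma\lambda_1\lambda_2,\qquad \alpha z+\beta=-\gamma(\lambda_1+\lambda_2).$$
Each real $\gamma$ allows at most two nonreal $z$, and each such $z$ determines the real pair $(\alpha,\beta)$. The codimension is again at least two. ∎

**Lemma 7.** Let $\mathcal Z\subset(0,\infty)\times GL_n(\mathbb R)$ be semianalytic. Suppose that its fiber over every $h$ has dimension at most $n^2-1$, and at most $n^2-2$ for all but countably many $h$. Then its projection to $GL_n(\mathbb R)$ has measure zero.

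*Proof.* A semianalytic set is a countable union of connected analytic manifolds [16]. If $h$ is constant on one of them, that manifold has dimension at most $n^2-1$. Otherwise $h$ is a submersion near some point, and an interval of its level sets have codimension one in the manifold. One of these levels is not exceptional, which gives the same bound. Each manifold thus projects to a null set. ∎

**Theorem 3.** Assume (A1) and (A2), and let $(A,B)$ be controllable.

1. If $\operatorname{rank}B\ge2$, almost every $K$ is eliminating.
2. For any rank of $B$ and almost every $K$, system (1) has no nonreal uncontrollable mode at any $h>0$.

*Proof.* Having an uncontrollable mode, or a nonreal one, is a semialgebraic condition on $(\Phi_s,\Psi_s)$. This pair is analytic in $(h,K)$, so the corresponding sets of $(h,K)$ are semianalytic. Lemmas 6(1) and 7 prove (1), and also (2) when $\operatorname{rank}B\ge2$.

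For rank one, $(e^{Ah},B)$ is similar to $(e^{Ah},S(h)B)$ and is thus controllable for all but countably many $h$. Use Lemma 6(2) at these periods and Lemma 6(1) at the others, and apply Lemma 7. ∎

## IV. Systems with Special Topologies

### A. Topologies Without Real Eigenvalues

By Theorem 3, it is enough to find an open set of couplings that exclude real uncontrollable modes. For every real square matrix $A$ there is a real symmetric nonsingular $L$ with $AL=LA^\top$ [17].

**Theorem 4.** Assume (A1) and (A2), let $(A,B)$ be controllable, and let $W$ have no real eigenvalue. Then almost every $K$ in the nonempty open set
$$\|KL-I\|<\min_{\lambda\in\sigma(W)}\frac{|\operatorname{Im}\lambda|}{|\lambda|} \tag{5}$$
is eliminating.

*Proof.* Let $h>0$ and $z\in\mathbb R$. Then $T\in\mathbb R[A]$, so $TL$ is real symmetric. For $\lambda\in\sigma(W)$, the smallest singular value of $TL-\lambda I$ is at least $|\operatorname{Im}\lambda|$. By (5),
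$$(T-\lambda K)L=(TL-\lambda I)-\lambda(KL-I)$$
is invertible. Lemma 1 shows that $\Phi_s$ has no real eigenvalue at any period. Theorem 3(2) completes the proof. ∎

**Example 2.** Connect two copies of the node in Example 1 by
$$W=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \Delta=\operatorname{diag}\{1,0\},\qquad K=\operatorname{diag}\{1,-2\}.$$
This coupling can be checked directly. With $\nu=(z-1)/(\alpha^2+\beta^2)$,
$$T=\begin{bmatrix}x&y\\-y&x\end{bmatrix},\qquad x=\nu\alpha-1,\quad y=-\nu\beta-1 .$$
The rows of a solution of (2) satisfy $\xi_1T=\xi_2K$, $\xi_2T=-\xi_1K$ and $\xi_1B=0$. A nonzero solution can be scaled so that $\xi_1=[0,1]$. Then $\xi_2=[-y,-x/2]$, and
$$xy=0,\qquad y^2+x^2/2=-2 .$$
The first equation forces $\nu$, and hence $x$ and $y$, to be real. The second is then impossible. This network is controllable from one scalar input at every period.

### B. Cycles, Undirected Networks and Nonnegative Weights

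**Corollary 1.** Let $(A,B)$ be controllable with $\operatorname{rank}B=1$. Suppose that $A$ satisfies (A1), has an unstable oscillation and is nonresonant.

1. No eliminating coupling exists if $N$ is odd, $W$ is symmetric, or all weights are nonnegative.
2. A directed cycle with at least one controlled node has an eliminating coupling if and only if $N$ is even and the product of its weights is negative.

In particular, some network of $N$ such nodes is controllable at all periods if and only if $N$ is even.

*Proof.* In each case of (1), $W$ has a real eigenvalue, in the last case by the Perron–Frobenius theorem. Theorem 2 applies.

A directed cycle with a controlled node satisfies (A2). Its characteristic polynomial is $\lambda^N-\bar w$, where $\bar w\ne0$ is the product of the weights. This has no real root exactly when $N$ is even and $\bar w<0$. Apply Theorems 2 and 4. ∎

**Remark 3.** Theorem 4 relies on the nodes being identical. A heterogeneous network with one scalar input can be viewed as a single node, with block diagonal state matrix, $W=[1]$, and all couplings collected in $K$. Theorem 2 applies to this node. For an even number of identical blocks, alternating signs on the copies of each unstable frequency give an odd resonance. An arbitrarily small detuning to rationally independent frequencies destroys this resonance and brings pathological periods back. On any fixed compact range of positive periods, however, reachability survives sufficiently small perturbations.

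## V. Systems with Special Dynamics

### A. Nodes Without Unstable Oscillations

Let $(A,b)$ be controllable, with $b$ a column. Assume (A1), and suppose $A$ has no unstable oscillation. The coupling below uses widely separated diagonal gains, as in the Fisher–Fuller theorem [18]. The main task is to make the separation uniform over all $h>0$.

Since $A$ is cyclic, there is a real basis in which
$$A=\operatorname{diag}\{\alpha_1I+Z_1,\dots,\alpha_kI+Z_k,\ A_0\},\qquad \alpha_1>\dots>\alpha_k\ge0 .$$
Here $Z_i$ is the upper shift matrix of size $n_i$, the corresponding block of $b$ is the last unit vector, and $A_0$ is Hurwitz. Either kind of block may be absent.

By Lyapunov's theorem, the basis can be chosen so that $A_0+A_0^\top\le-2\gamma I$ for some $\gamma>0$. Put $c_1=1-e^{-\gamma}$ and $c_2=\max\{2,\|A_0\|\}$. Choose $\eta\in(0,1)$ with $\eta/(1-\eta)<c_1/c_2$. A scalar multiple of an orthogonal transformation preserves these constants and brings the Hurwitz block of $b$ to $b_0=[1,\eta,\eta^2,\dots]^\top$. Define
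$$Q=\operatorname{diag}\{e^{Z_1},\dots,e^{Z_k},-A_0\},\qquad D_\kappa=\operatorname{diag}\{\kappa^n,\dots,\kappa\}.$$

For $h>0$, put $\theta_i=\int_0^he^{\alpha_i\tau}d\tau$ and $\Gamma_i=\operatorname{diag}\{(1+h)^{n_i-1},\dots,1+h,1\}$ for $1\le i\le k$. Set
$$\Theta=\operatorname{diag}\{\theta_1I,\dots,\theta_kI,\min\{h,1\}I\},\qquad \Gamma=\operatorname{diag}\{\Gamma_1,\dots,\Gamma_k,I\},$$
$$R(h)=\Theta^{-1}\Gamma^{-1}QS(h)\Gamma .$$
The diagonal entries of $\Theta$ are positive and nonincreasing, and $\Gamma b=b$.

**Lemma 8.** The matrices $R(h)$ and $\Gamma^{-1}AQ^{-1}\Gamma$ are bounded for $h>0$, and every $R$ in the closure of $\{R(h):h>0\}$ is invertible. If a nonzero complex row $y$ satisfies
$$y_i=0\quad(i>j),\qquad (yR)_i=0\quad(i<j), \tag{6}$$
then $y_j$, $(yR)_j$ and $yRb$ are all nonzero.

*Proof.* Since $\Gamma_i^{-1}Z_i\Gamma_i=Z_i/(1+h)$, the matrix $\Gamma^{-1}AQ^{-1}\Gamma$ is bounded. The $i$th block of $R(h)$ is the expectation of $e^{uZ_i}$, where $u=(1+\tau)/(1+h)$ and $\tau$ has density $e^{\alpha_i\tau}/\theta_i$ on $[0,h]$.

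One has $0<u\le1$. The density is nondecreasing, so $\mathbb Eu\ge1/2$. By Jensen's inequality, the entries on the $r$th superdiagonal lie in $[2^{-r}/r!,\,1/r!]$. Thus these blocks and their limits are bounded and unit upper triangular, with positive entries above the diagonal.

The Hurwitz block is $R_0=(I-e^{A_0h})/\min\{h,1\}$. From $\|e^{A_0h}\|\le e^{-\gamma h}$ it follows that
$$\|R_0\|\le c_2,\qquad \operatorname{Re}(yR_0y^*)\ge c_1\|y\|^2 .$$
Both inequalities pass to limits. Every block is therefore invertible, and (6) forces $y$ to be supported in the block containing the index $j$.

In a triangular block, (6) makes $y$ a multiple of the $j$th unit row. The conclusion follows from positivity of the entries.

In the Hurwitz block, put $x=yR_0$. Then $xy^*=x_j\bar y_j$. Hence $y_j\ne0$ and $|x_j|\ge c_1\|y\|\ge(c_1/c_2)\|x\|$. Up to a nonzero factor, $xb_0$ equals $x_j+\eta x_{j+1}+\cdots$. Its modulus is at least $|x_j|-\|x\|\eta/(1-\eta)>0$. ∎

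**Theorem 5.** Assume (A1) and (A2). Let $(A,B)$ be controllable with $\operatorname{rank}B=1$, and suppose $A$ has no unstable oscillation. Construct $Q$ as above from a column $b$ spanning the range of $B$. Then $K=D_\kappa Q$ is eliminating for all sufficiently large $\kappa$.

*Proof.* Suppose that (2) has nonzero solutions along a sequence $\kappa\to\infty$, with $h$ and $z$ varying arbitrarily. Put $Y=X\Gamma R(h)^{-1}$ and normalize $\|Y\|=1$. Multiply the first equation of (2) on the right by $Q^{-1}\Gamma D_\kappa^{-1}$. By Lemma 8 and $\Gamma b=b$,
$$Y\operatorname{diag}\{\nu_1,\dots,\nu_n\}=W^\top YR(h)+O(\kappa^{-1}),\qquad \Delta YR(h)b=0, \tag{7}$$
where $\nu_i=(z-1)/(\Theta D_\kappa)_{ii}$. In particular, $|\nu_{i+1}|\ge\kappa|\nu_i|$.

Pass to a subsequence along which $Y$ and $R(h)$ converge, and each $\nu_i$ converges in $\mathbb C\cup\{\infty\}$. Denote the matrix limits by $Y$ and $R$. Let $j$ be the first index for which $\nu_j$ does not tend to zero, or let $j=n$ if there is none.

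For $i>j$, one has $\nu_i\to\infty$, so column $i$ of $Y$ vanishes. For $i<j$, column $i$ of $W^\top YR$ vanishes, and so does that of $YR$. Every row of $Y$ thus satisfies (6). By Lemma 8, the solutions of (6) form a space of dimension at most one. Hence $Y=vy$, with a nonzero column $v$ and a nonzero solution $y$ of (6).

Column $j$ of $Y$ is nonzero, so $\nu_j$ has a finite limit $\nu$. Now (7) gives
$$\nu y_jv=(yR)_jW^\top v,\qquad (yRb)\,\Delta v=0 .$$
By Lemma 8, $v$ is an eigenvector of $W^\top$ with $\Delta v=0$. This contradicts (A2). ∎

### B. Resonant Nodes

The nonresonance hypothesis cannot be removed from Theorems 1 and 2.

**Example 3.** Identify $\mathbb R^6$ with $\mathbb C^3$. Let
$$A=\operatorname{diag}\{6+\mathrm i,\ 6+2\mathrm i,\ 6-3\mathrm i\},\qquad B=[1,1,1]^\top,$$
with one real input. This node is controllable and has the odd resonance $1+2-3=0$. It has an eliminating coupling on every topology that satisfies (A2) and has real spectrum.

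To see this, let $\theta=\int_0^he^{6\tau}d\tau$ and $(\nu_1,\nu_2,\nu_3)=(1,2,-3)$. The diagonal entries of $S(h)/\theta$ are $e^{\mathrm i\nu_jh}r_j$, where $r_j=\mathbb Ee^{-\mathrm i\nu_ju}$ and $u$ has density proportional to $e^{-6u}$ on $[0,h]$. Since $\mathbb Eu\le1/6$, one has $|r_j-1|\le j/6$. Consequently,
$$|\arg(r_1r_2r_3)|\le\sum_{j=1}^3\arcsin(j/6)<\pi/2 .$$
For the map $M(x_1,x_2,x_3)=(x_2,x_3,\mathrm ix_1)$,
$$(S(h)M/\theta)^3=\mathrm i\,r_1r_2r_3I .$$
The matrices $S(h)M/\theta$ therefore lie in a compact set of real $6\times6$ matrices without real eigenvalues.

Take $K=\kappa M'$, with $\kappa$ large and $M'$ any real matrix close to $M$. For $\lambda\in\sigma(W)$,
$$e^{Ah}+\lambda S(h)K=I+\lambda\kappa\theta\cdot\frac{S(h)}{\theta}\Bigl(M'+\frac{A}{\lambda\kappa}\Bigr).$$
Since $S(h)/\theta$ is bounded, this matrix has no real eigenvalue at any $h>0$. The same is then true of $\Phi_s$. By Theorem 3(2), almost every $K$ in this open set is eliminating.

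## VI. Multi-rate Sampling

Fix an integer $l\ge2$, and consider the two multi-rate patterns introduced in [7].

### A. Faster Transmission

With transmission period $h$ and control period $lh$, the transmission multi-rate (TMS) system is the pair $\bigl(\Phi_s^l,\ \sum_{j=0}^{l-1}\Phi_s^j\Psi_s\bigr)$.

**Corollary 2.** Under the hypotheses of Theorem 2, the TMS system is not stabilizable at any of the periods supplied by that theorem.

*Proof.* An uncontrollable mode $z\ge1$ of (1) gives the uncontrollable mode $z^l$, with the same left eigenvector. ∎

### B. Faster Control

With control period $h$ and transmission period $lh$, the control multi-rate (CMS) system has state matrix $I_N\otimes e^{Alh}+W\otimes S(lh)K$. Its input blocks are $\Delta\otimes e^{Ajh}S(h)B$ for $0\le j<l$.

**Corollary 3.** Assume (A1) and (A2), and let $(A,B)$ be controllable with $n\ge2$. For almost every $K$, the CMS system is controllable at every $h>0$.

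*Proof.* Up to the order of its inputs, this is system (1) at period $lh$, with $B$ replaced by
$$B_h=S(lh)^{-1}S(h)\,[B,\ e^{Ah}B,\ \dots,\ e^{A(l-1)h}B].$$
This matrix is analytic in $h$ and never zero. It has rank at least two whenever $(e^{Ah},B)$ is controllable, hence for all but countably many $h$. Apply Lemmas 6(1) and 7. ∎

## VII. Conclusion

Outside finitely many frequency resonances, the existence of an inner coupling that removes every pathological period is decided by elementary properties of the node and the topology. Beyond (A1) and (A2), the only obstruction is the combination of a single input direction, an unstable oscillation and a real eigenvalue of the topology matrix. In that situation couplings can move pathological periods but cannot remove them.

Three matters remain open: a classification of the resonant nodes, the least admissible value of $c(n)$, and the corresponding problem when the rank or sparsity of the coupling is restricted.
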